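\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\T}{\tilde{\mathbf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Cw}{\mathcal C_{\mathrm w}}
\newcommand{\Cb}{\mathcal C_{\mathrm b}}
\newcommand{\Rw}{R_{\mathrm w}}
\newcommand{\Rb}{R_{\mathrm b}}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\Th}{\mathbf\Theta}
\DeclareMathOperator{\sg}{sg}

\title{Worst-Case Amplification and the Critical Discount Factor\\ of Markov Diffusion on Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discounted Markov diffusion lets a hypergraph convolution reach distant vertices within one layer. The existing stability guarantee for Simple Hypergraph Kernel Convolution (SHKC) charges each diffusion step a factor that grows with the hyperedge size $E$ and the vertex degree $D$, and relies on a discount factor $\alpha$ to offset it. This paper determines the worst-case amplification (largest row sum) of the diffusion when hyperedges are scaled by a power $\sigma>-1$ of their degree. There are two regimes. With binary incidence, the amplification is bounded uniformly in $E$ and in the number of steps if and only if $\alpha\le 2/(1+\sqrt D)$, and above this threshold we find its exact order in $E$. With edge-dependent vertex weights in $[0,1]$, no positive discount gives such a bound. Here we determine the amplification for all $E,D\ge2$, all discounts and all numbers of steps, up to a factor depending only on $\sigma$. The lower bounds come from explicit hypertrees. Finally, for ELU activation, absolute loss and norm bounds above absolute constants, the amplification determines the worst-case uniform stability of SHKC under projected gradient descent, up to absolute constants in the prefactor and in the learning rate.
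\end{abstract}

\section{Introduction}

Many relations, such as co-authorship and co-citation, involve more than two objects and are naturally described by hypergraphs. One way to learn from such data is to diffuse the vertex attributes first and train a small network afterwards. The Simple Hypergraph Kernel Convolution (SHKC) of Li et al.~\cite{li} does this with the filter
\begin{equation}\label{eq:filter}
\mathbf G=(1-\beta)\mathbf I+\frac{\beta}{L}\sum_{l=1}^{L}\alpha^l\,\T^l ,
\end{equation}
where $\T$ is a symmetrically normalized transition matrix and $\alpha$ is a discount factor. The matrix $\T$ has spectral norm one, but its row sums can be large. Diffusion can therefore amplify the attributes at a vertex, and with them the influence of that vertex on training.

Li et al.\ bound the amplification of one step by $d_T=\sqrt{1+\rho_{max}ED}$. Here $E$ bounds the size of a hyperedge, $D$ bounds the number of hyperedges at a vertex, and $\rho_{max}$ is the maximum of a function $\rho$ that scales the hyperedges. Their stability theorem depends on the hypergraph through
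\[
C_{\alpha\beta L}=1-\beta+\frac\beta L\sum_{l=1}^L(\alpha d_T)^l .
\]
This is bounded in $L$ only if $\alpha\le 1/d_T$, whereas their experiments use $\alpha\ge0.6$. We ask for the best constant that can replace $C_{\alpha\beta L}$, and for the amount of discounting that is really needed. We take $\rho(x)=x^\sigma$, the family used in those experiments. The answer differs sharply between their two kinds of data: citation hypergraphs have a binary incidence matrix, and visual hypergraphs have edge-dependent vertex weights.

For $\sigma>-1$ and $E,D\ge2$, our contributions are the following.
(i) With edge-dependent weights in $[0,1]$, we determine the best constant for all $E,D,\alpha,\beta,L$, up to a factor depending only on $\sigma$. For $\sigma=0$ and fixed $D$, the worst amplification of $l$ steps is $\Theta(E^{(1-2^{-l})/2})$.
(ii) With binary incidence and unrestricted hyperedge size, the worst amplification of $l$ steps lies between $\lambda^l$ and $2\lambda^l$, where $\lambda=(1+\sqrt D)/2$.
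(iii) With binary incidence, $\alpha_c=1/\lambda$ is a critical discount. For $\alpha\le\alpha_c$ the best constant is below $2$. For $\alpha>\alpha_c$ its supremum over $L$ grows polynomially in $E$, and we find the exact order.
(iv) We prove a lower bound on the uniform stability of SHKC in terms of the best constant, valid when the norm bounds exceed absolute constants. For ELU activation and absolute loss it matches the upper bound, up to absolute constants in the prefactor and in the learning rate.

\section{Related Works}

\subsection{Diffusion on Graphs and Hypergraphs}
Averages of powers of a transition matrix appear in the Markov diffusion kernel~\cite{fouss}, in graph diffusion convolution~\cite{gdc} and in simple spectral graph convolution~\cite{ssgc}. The hypergraph walk of Zhou et al.~\cite{zhou} corresponds to $\sigma=-1$. Chitra and Raphael~\cite{chitra} study walks with edge-dependent vertex weights, and Zhang et al.~\cite{equiv} add the function $\rho$. SHKC~\cite{li} combines this last walk with a discounted average.

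\subsection{Norms of Filters in Generalization Bounds}
Row sums govern the bounds of Cong et al.~\cite{cong}, Esser et al.~\cite{esser} and Tang and Liu~\cite{tang}. Cong et al.\ charge each step the square root of the maximum degree. Tang and Liu keep the row sum of the whole filter, and bound one step by the square root of the ratio of the largest to the smallest degree. For hypergraph classification, the PAC-Bayes bounds of Wang et al.~\cite{wang} contain powers of the hyperedge size and of the vertex degree. Another line of work uses spectral quantities instead~\cite{ju,martirosyan}. We know of no matching upper and lower bounds for the row sums of multi-step hypergraph diffusion.

\subsection{Uniform Stability of Gradient Descent}
Transductive stability is due to El-Yaniv and Pechyony~\cite{elyaniv}. Upper bounds for graph and hypergraph networks~\cite{verma,cong,ng} follow the argument of Hardt et al.~\cite{hardt}. The hypergraph bound of Ng et al.~\cite{ng} uses the spectral norm of the whole attribute matrix, which can grow with the number of vertices when only the rows are bounded. Instability on nonconvex losses is exhibited by Charles and Papailiopoulos~\cite{charles} and by Zhang et al.~\cite{tight}. Those examples involve no graph structure.

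\section{Preliminaries}

\paragraph{Notation.} Throughout, $E,D\ge2$ and $L\ge1$ are integers, $\alpha,\beta\in(0,1]$, and $\rho(x)=x^\sigma$ with $\sigma\ge-2$. We put
\[
\tau=\max\{0,1+\sigma\},\qquad \kappa=\frac{\tau}{1+\tau},\qquad \zeta_l=1+\kappa+\dots+\kappa^{l-1}.
\]
As in~\cite{li}, $\|\cdot\|_1$ is the largest absolute row sum of a symmetric matrix. The all-ones vector is $\one$, and inequalities between vectors are entrywise. The symbols $O$, $\lesssim$ and $\asymp$ hide constants that depend only on $D$, $\sigma$ and $\alpha$, unless stated otherwise.

\subsection{The Transition Matrix}
A finite hypergraph has hyperedge weights $w_e\in[0,1]$ and vertex weights $Q(v,e)\in[0,1]$, where $Q(v,e)>0$ exactly when $v\in e$. Define
\[
\delta_e=\sum_{v}Q(v,e),\qquad f(v,e)=w_e\,\delta_e\,\rho(\delta_e)\,Q(v,e),\qquad d_v=1+\sum_{e}f(v,e).
\]
We call $f(v,e)$ the \emph{flow} of $e$ at $v$. With $\mathbf W=\operatorname{diag}(w_e)$, $\mathbf D_{\mathcal E}=\operatorname{diag}(\delta_e)$ and $\tilde{\mathbf D}=\operatorname{diag}(d_v)$, the matrix of~\cite{li} is
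\[
\T=\tilde{\mathbf D}^{-1/2}\big(\mathbf I+\mathbf Q\mathbf W\rho(\mathbf D_{\mathcal E})\mathbf Q^\top\big)\tilde{\mathbf D}^{-1/2}.
\]
It is nonnegative and positive semi-definite. The matrix $\mathbf P=\tilde{\mathbf D}^{-1/2}\T\tilde{\mathbf D}^{1/2}$ is stochastic, and its walk $(Y_l)$ is reversible with stationary law $\pi(v)\propto d_v$. From $v$, the walk takes the self-loop with probability $1/d_v$. Otherwise it selects $e$ with probability $f(v,e)/d_v$ and then moves to $u\in e$ with probability $Q(u,e)/\delta_e$. The similarity of $\T$ and $\mathbf P$ gives
\begin{equation}\label{eq:walk}
(\T^l\one)(v)=\sqrt{d_v}\;\Ex_v\big[d_{Y_l}^{-1/2}\big].
\end{equation}

\subsection{Worst-Case Amplification}
Let $\Cw$ be the class of these hypergraphs in which each hyperedge has at most $E$ vertices and each vertex lies in at most $D$ hyperedges. Let $\Cb\subset\Cw$ be the subclass with $Q(v,e)\in\{0,1\}$. As in~\cite{li}, the number of vertices is unrestricted. Define
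\[
\Rw(L)=\sup_{\Cw}\Big\|\frac1L\sum_{l=1}^L\alpha^l\T^l\Big\|_1,\qquad
\Rb(L)=\sup_{\Cb}\Big\|\frac1L\sum_{l=1}^L\alpha^l\T^l\Big\|_1 .
\]
For either class, with the corresponding $R$, put
\[
C^*=\sup\|\mathbf G\|_1=1-\beta+\beta R(L).
\]
If the rows of the attribute matrix $\mathbf X$ have Euclidean norm at most $C_x$, then those of $\mathbf G\mathbf X$ have norm at most $C_xC^*$. Constant attributes show that no smaller number has this property. Thus $C^*$ is the best replacement for $C_{\alpha\beta L}$.

Our examples are rooted \emph{hypertrees}. They are grown from a root $o$ by repeatedly attaching a hyperedge that consists of one existing vertex, its parent, and some new vertices, its children.

\section{Two Regimes for Discounted Diffusion}

\subsection{Regime I: Edge-Dependent Vertex Weights}

\noindent\textbf{Heavy Parents and Light Children.}
By Eq.~\eqref{eq:walk}, a row sum is large when the walk moves from large degrees to small ones with good probability. Consider a hyperedge whose parent has weight one and whose many children have small weights with a large sum. Its flow at each child is much smaller than at the parent, and yet a walk that selects it almost always moves to a child. Chaining such hyperedges gives the growth
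\begin{equation}\label{eq:Gamma}
\Gamma_l=\min\Big\{1+DE^{\tau},\ \big(1+DE^{\kappa}\big)^{\zeta_l}\Big\}^{1/2},
\end{equation}
and no hypergraph exceeds it.

\begin{theorem}[Amplification with Edge-Dependent Weights]\label{th:w}
For each $\sigma\ge-2$ there is $c_\sigma>0$, depending only on $\sigma$, such that the following hold.
\begin{itemize}
\item[(i)] Every hypergraph in $\Cw$ satisfies $\|\T^l\|_1\le\Gamma_l$ for all $l\ge1$.
\item[(ii)] For every $k\ge1$, some hypertree in $\Cw$ with $\mathbf W=\mathbf I$ satisfies $(\T^l\one)(o)\ge c_\sigma\Gamma_k$ for all $l\ge k$.
\item[(iii)] For all $\alpha$ and $L$,
\[
\frac{c_\sigma}{L}\sum_{l=1}^L\alpha^l\Gamma_l\ \le\ \Rw(L)\ \le\ \frac1L\sum_{l=1}^L\alpha^l\Gamma_l .
\]
\end{itemize}
\end{theorem}

\begin{corollary}[The Gain from Discounting]\label{co:w}
Fix $D$, $\sigma>-1$ and $\alpha\in(0,1)$, and let $\nu=\ln\alpha/\ln\kappa$. As $E\to\infty$,
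\[
\sup_{L}\Rw(L)\asymp\frac{E^{\tau/2}}{(\ln E)^{\nu}\,\ln\ln E}.
\]
\end{corollary}

The proofs are in Appendix~\ref{pf:w}. We make three observations.
(i) For $\sigma\ge0$, the first term in Eq.~\eqref{eq:Gamma} is $d_T^2$. So $d_T$ is the right order for high powers of $\T$, but it is not the right order for $\T$ itself. At $\sigma=0$, the sharp order for one step is $\sqrt D\,E^{1/4}$ rather than $\sqrt{DE}$.
(ii) For $\sigma>-1$, the amplification comes within a constant factor of its ceiling after $O(\ln\ln E)$ steps. This is why a fixed discount gains only a polylogarithmic factor.
(iii) For $-2\le\sigma\le-1$ we have $\Gamma_l=\sqrt{1+D}$. Hence $\Rw(L)$ is bounded in $E$ exactly when $\sigma\le-1$, whatever the values of $\alpha$ and $L$.

\subsection{Regime II: Binary Incidence}\label{sec:b}

A binary hyperedge has the same flow at all of its vertices. To reach much smaller degrees, the walk must select a hyperedge of much smaller flow, and it rarely does so. The balance between these effects is described by
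\[
\lambda=\frac{1+\sqrt D}{2},\qquad \alpha_c=\frac1\lambda=\frac{2}{1+\sqrt D}.
\]

\noindent\textbf{Geometric Hypertrees.}
Let $\sigma>-1$, $r\in(0,1)$ and $n_j=\lfloor E\,r^{(j-1)/\tau}\rfloor$, and take $k\ge2$ with $n_k\ge2$. The root, at level $0$, is the parent of $D$ hyperedges of size $n_1$. For $1\le j<k$, each vertex at level $j$ is the parent of $D-1$ hyperedges of size $n_{j+1}$. All vertex weights and hyperedge weights equal one. We call this hypertree $\mathcal H(r,k)$. It belongs to $\Cb$.

\begin{theorem}[Growth Rate with Binary Incidence]\label{th:b}
Every hypergraph in $\Cb$ satisfies
\[
\|\T^l\|_1\le\sqrt D\,\lambda^{l-1}\qquad(l\ge1).
\]
This remains true for arbitrary nonnegative $\rho$ and $w_e$. Conversely, fix $\sigma>-1$ and $L$, and let $r=(1+\sqrt D)^{-2}$. On $\mathcal H(r,L+1)$,
\[
\lim_{E\to\infty}(\T^l\one)(o)=\big(\lambda\sqrt D\big)^{1/2}\lambda^{l-1}\qquad(1\le l\le L).
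\]
\end{theorem}

The proof is in Appendix~\ref{pf:b}. The two bounds differ by a factor less than $\sqrt2$, and both lie in $[\lambda^l,2\lambda^l]$. So for $\sigma>-1$ and unrestricted $E$, the formula for $C_{\alpha\beta L}$ becomes correct within a factor $2$ when $d_T$ is replaced by $\lambda$. For a given $E$ the exponential growth must eventually stop. The next theorem gives the resulting order.

\begin{theorem}[The Critical Discount Factor]\label{th:c}
Fix $D$, $\sigma>-1$ and $\alpha$.
\begin{itemize}
\item[(i)] If $\alpha\le\alpha_c$, then $\Rb(L)\le\alpha\sqrt D<2$ for all $E$ and $L$.
\item[(ii)] If $\alpha_c<\alpha<1$, then the equation
\begin{equation}\label{eq:s}
(D-1)\,\frac{1-s}{s}\,(\alpha s)^{1/(1-s)}=1-\alpha
\end{equation}
has exactly one solution $s\in(\frac12,1)$, and as $E\to\infty$,
\[
\sup_L\Rb(L)\asymp\frac{E^{\tau(s-1/2)}}{\ln E}.
\]
This order is attained by a geometric hypertree with $L\asymp\ln E$.
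\item[(iii)] If $\alpha=1$, then $\sup_L\Rb(L)\asymp E^{\tau/2}$ as $E\to\infty$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{pf:c}, and Table~\ref{tab} compares the regimes. For example, take $D=5$ and $\sigma=0$, so that $\alpha_c=0.618\ldots$. At $\alpha=0.6$ every binary hypergraph has amplification below $2$. At $\alpha=0.75$, Eq.~\eqref{eq:s} gives $s=2/3$, and the worst amplification has order $E^{1/6}/\ln E$. Both discounts belong to the search grid of~\cite{li}.

\begin{table}[ht]
\centering
\caption{Order of $\sup_L R(L)$ as $E\to\infty$, for fixed $D$, $\alpha$ and $\sigma>-1$.}\label{tab}
\medskip
\begin{tabular}{l|ccc}
\toprule
 & $0<\alpha\le\alpha_c$ & $\alpha_c<\alpha<1$ & $\alpha=1$\\
\midrule
Binary incidence & $1$ & $E^{\tau(s-1/2)}/\ln E$ & $E^{\tau/2}$\\[2pt]
Edge-dependent weights & \multicolumn{2}{c}{$E^{\tau/2}/\big((\ln E)^{\nu}\ln\ln E\big)$} & $E^{\tau/2}$\\
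\bottomrule
\end{tabular}
\end{table}

\section{A Consequence: Uniform Stability of SHKC}

We now show that $C^*$ governs the trained model, so that a different proof could not remove it from the stability guarantee.

\noindent\textbf{Setting.}
Let $\mathbf z_v^\top$ be row $v$ of $\mathbf G\mathbf X$, let $\psi$ be an activation, and let $\sg$ be the sigmoid. SHKC predicts $\hat y_v=\sg(\vec\omega^\top\psi(\Th^\top\mathbf z_v))$. Labels lie in $\{0,1\}$, and the loss is the absolute loss $|\hat y-y|$ or the cross-entropy. We run $T$ steps of full-batch gradient descent with learning rate $\eta$ on the mean loss over $m$ training vertices. Li et al.\ assume
\[
\|\mathbf x_v\|_2\le C_x,\qquad \|\Th\|_2\le C_\Theta,\qquad \|\vec\omega\|_2\le1 .
\]
We enforce the last two conditions by Euclidean projection after each step.

Fix one of the classes $\Cw$ and $\Cb$. Let $\mu^*$ be the supremum of the change in a prediction $\hat y_v$ when one training vertex is exchanged with one test vertex. The supremum is over hypergraphs in the class, dimensions, admissible attributes and initial parameters, labels, training sets, exchanges and $v$. It is the best uniform stability constant available under these assumptions.

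\begin{theorem}[Stability of SHKC]\label{th:s}
Let $m\ge2$, $T\ge1$ and $\eta>0$. Put
\[
B=\max\{1,C_xC^*\}\max\{1,C_\Theta\},\qquad \Phi(x)=\min\Big\{1,\frac{(1+x)^T-1}{m}\Big\}.
\]
\begin{itemize}
\item[(i)] If $\psi(0)=0$ and both $\psi$ and $\psi'$ are $1$-Lipschitz, then $\mu^*\le\Phi(5\eta B^2)$ for both losses.
\item[(ii)] Suppose that $\psi(x)=x$ for $x\ge0$, that $C_\Theta\ge1$ and that $C_xC^*\ge20$. For an absolute constant $c>0$,
\[
\mu^*\ge c\,\Phi(c\,\eta B^2)\ \ \text{(absolute loss)},\qquad
\mu^*\ge c\min\Big\{1,\frac{\eta TB^2}{m}\Big\}\ \ \text{(cross-entropy)}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{pf:s}. ELU and the identity satisfy the conditions on $\psi$ in both parts. For these activations, and under the conditions of part (ii), we draw two conclusions.
(i) With absolute loss, $\eta B^2\le1$ and large $m$, the number of training steps for which $\mu^*\le m^{-1/2}$ is within absolute constant factors of $\ln m/(\eta B^2)$. The transition at $\alpha_c$ is therefore also a transition in the length of stable training.
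(ii) With cross-entropy, the two bounds agree within a constant factor when $\eta TB^2\le1$.

The lower bound also covers ReLU. We claim no upper bound for ReLU, because the argument needs a Lipschitz derivative, a restriction already noted in~\cite{verma}.

\paragraph{Contributions over Earlier Bounds.}
Identity~\eqref{eq:walk} is standard. It extends the degree-ratio bound of~\cite{tang} to all powers, which gives the first term of Eq.~\eqref{eq:Gamma}, and we do not claim that term as new. The new parts are the second term, the rate $\lambda$, the exponent in Eq.~\eqref{eq:s}, and the hypertrees that attain them. Part (i) of Theorem~\ref{th:s} is the argument of~\cite{hardt,cong,li} with $C^*$ inserted. Part (ii) separates two runs near an unstable stationary point, a mechanism used in~\cite{hardt,charles,tight}. What we add is its realization inside SHKC at the scale $B^2$.

\section{Conclusion}
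We determined how much discounted hypergraph diffusion can amplify attributes in the worst case. For $\sigma>-1$, binary hypergraphs have the critical discount $2/(1+\sqrt D)$, while edge-dependent weights make the amplification grow with $E$ at every positive discount. The examples are large: a hypertree of depth $k$ has up to $(DE)^k$ vertices, and we have not optimized this size. Our lower bounds concern amplification and uniform stability, with worst-case initialization. They are not lower bounds on the generalization gap, which other methods may control more tightly.

\newpage
\appendix

\section{Main Lemmas}

The first two lemmas give the two sides of Theorem~\ref{th:w}.

\begin{lemma}\label{lm:rec}
On $\Cw$ we have $\|\T^l\|_1\le\sqrt{1+DE^\tau}$ for all $l\ge0$. If $\sigma>-1$, then also
\[
\|\T^{l+1}\|_1\le\sqrt{1+DE^\kappa}\;\|\T^l\|_1^{\kappa}.
\]
\end{lemma}

\begin{lemma}\label{lm:wtree}
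Let $\sigma>-1$, and let $k_0$ be the least positive integer with $\kappa^{k_0}\tau\ln E\le1$. Put
\[
a=(D-1)E^\kappa,\qquad b=(D-1)E^\tau,\qquad \bar y_k=\min\{b,a^{\zeta_k}\}.
\]
There are $E_0$ and $c>0$, depending only on $\sigma$, with the following property. For $E\ge E_0$ and $1\le k\le k_0$, some hypertree in $\Cw$ with $\mathbf W=\mathbf I$ satisfies $(\T^l\one)(o)\ge c\sqrt{\bar y_k}$ for all $l\ge k$.
\end{lemma}

For a binary hypergraph we pass from vertices to hyperedges. Add singleton hyperedges of weight zero, with repetition, until each vertex lies in exactly $D$ hyperedges. This leaves $\T$ unchanged. Let $f_e=w_e|e|\rho(|e|)$ be the common flow of $e$, and put
\[
x_e=1+Df_e,\qquad a(v,e)=\sqrt{\frac{x_e}{Dd_v}}\quad(v\in e).
\]
Then $\sum_{e\ni v}a(v,e)^2=1$. For a function $V\ge0$ on hyperedges, define
\[
(\A V)(v)=\sum_{e\ni v}a(v,e)V(e),\qquad (\M V)(e)=\max_{u\in e}\,a(u,e)\,(\A V)(u).
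\]

\begin{lemma}\label{lm:edge}
For binary incidence and arbitrary nonnegative $\rho$ and $w_e$,
\[
\T\one\le\A\one\le\sqrt D\,\one,\qquad \T\A V\le\A\M V,\qquad \M\one\le\lambda\one .
\]
\end{lemma}

The last lemma describes the walk on a geometric hypertree.

\begin{lemma}\label{lm:geo}
On $\mathcal H(r,k)$, the level of the walk is a Markov chain. Let $d_j$ be the degree at level $j$, let $p_j$ be the probability of staying at that level, and let $q_j$ be the probability of moving to level $j+1$. Put $Z=1+(D-1)r$, $F_j=E^\tau r^{j-1}$ and $\xi_j=F_j^{-\min\{1,1/\tau\}}$. Then $d_j\asymp F_j$ for $1\le j\le k$, and
\[
d_0=F_1\big(D+O(\xi_1)\big),\qquad q_0=1-O(\xi_1).
\]
For $1\le j<k$,
\[
d_j=F_j\big(Z+O(\xi_j)\big),\qquad p_j=\frac1Z+O(\xi_j),\qquad q_j=\frac{(D-1)r}{Z}+O(\xi_j).
\]
The constants depend only on $D$, $\tau$ and $r$.
\end{lemma}

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lm:rec}}
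\begin{proof}
If $\sigma>-1$, then $f(v,e)\le\delta_e^\tau\le E^\tau$. If $-2\le\sigma\le-1$, then $Q(v,e)\le\min\{1,\delta_e\}$ gives $f(v,e)\le\min\{\delta_e^{1+\sigma},\delta_e^{2+\sigma}\}\le1$. In both cases $1\le d_v\le1+DE^\tau$, so Eq.~\eqref{eq:walk} gives the first claim.

Let $\sigma>-1$, and discard hyperedges of weight zero. Put $M_e=\sum_uf(u,e)=w_e\delta_e^{1+\tau}$. For $u,v\in e$ we have
\[
f(v,e)\le w_e^\kappa\delta_e^\tau=M_e^\kappa,\qquad \frac{Q(u,e)}{\delta_e}=\frac{f(u,e)}{M_e}\le\frac{d_u}{M_e}.
\]
Since $x\mapsto x^{\kappa/2}$ is concave,
\[
\sum_{u\in e}\frac{Q(u,e)}{\delta_e}\,d_u^{-\kappa/2}
\le\Big(\sum_{u\in e}\frac{Q(u,e)}{\delta_e\,d_u}\Big)^{\kappa/2}
\le\Big(\frac{E}{M_e}\Big)^{\kappa/2}\le\frac{E^{\kappa/2}}{\sqrt{f(v,e)}}.
\]
Sum over the first step of the walk and apply Cauchy--Schwarz:
\begin{equation}\label{eq:onestep}
d_v\,\Ex_v\big[d_{Y_1}^{-\kappa/2}\big]\le1+E^{\kappa/2}\sum_{e\ni v}\sqrt{f(v,e)}\le\sqrt{1+DE^\kappa}\,\sqrt{d_v}.
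\end{equation}
By Eq.~\eqref{eq:walk}, every vertex $u$ satisfies
\[
\Ex_u\big[d_{Y_l}^{-1/2}\big]\le\min\big\{1,\|\T^l\|_1\,d_u^{-1/2}\big\}\le\|\T^l\|_1^\kappa\,d_u^{-\kappa/2}.
\]
The Markov property gives $(\T^{l+1}\one)(v)\le\|\T^l\|_1^\kappa\sqrt{d_v}\,\Ex_v[d_{Y_1}^{-\kappa/2}]$. Now apply Eq.~\eqref{eq:onestep}.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:wtree}}
\begin{proof}
The integer $k_0$ grows like $\ln\ln E$ and does not depend on $D$. Choose $E_0$ so that for all $E\ge E_0$,
\begin{equation}\label{eq:E0}
E^\kappa\ge2^{k_0},\qquad E^{1/(1+\tau)}\ge\max\{8,2k_0\}.
\end{equation}

\emph{Construction.} Put $\varepsilon_j=2^{j-k}$ for $1\le j<k$, and $\varepsilon_k=0$. Define
\[
y_1=a,\qquad y_{j+1}=\min\{b,\ a(\varepsilon_jy_j)^\kappa\}\quad(1\le j<k),\qquad \delta_j=\Big(\frac{y_j}{D-1}\Big)^{1/\tau}.
\]
Since $\varepsilon_ja\ge1$ for $j<k$, induction gives $a\le y_j\le b$. Hence $E^{1/(1+\tau)}=\delta_1\le\delta_j\le E$.

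In this proof we index vertices by height: the root has height $k$ and the leaves have height $0$. Each vertex of height $j\ge1$ is the parent of $D-1$ hyperedges of weight one, and each of these has $E-1$ children of height $j-1$. In such a hyperedge, the parent has vertex weight $1$ and each child has vertex weight $(\delta_j-1)/(E-1)\in(0,1]$. The hyperedge therefore has degree $\delta_j$, and the hypertree lies in $\Cw$.

The flow of this hyperedge is $\delta_j^\tau$ at the parent and
\[
u_j=\delta_j^\tau\,\frac{\delta_j-1}{E-1}\le\frac{\delta_j^{1+\tau}}{E}=\Big(\frac{y_j}{a}\Big)^{1/\kappa}
\]
at each child. So $u_1\le1$ and $u_{j+1}\le\varepsilon_jy_j$, where we put $u_{k+1}=0$. A leaf has degree at most $2$. A vertex of height $j\ge1$ has degree
\[
d_j=1+y_j+u_{j+1}\le y_j\,(1+1/a+\varepsilon_j).
\]

\emph{The walk reaches the leaves.} From height $j\ge1$, the walk descends with probability
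\[
q_j=\frac{y_j}{d_j}\Big(1-\frac1{\delta_j}\Big)\ge\frac{1-1/\delta_1}{1+1/a+\varepsilon_j}\ge\frac14 .
\]
By Eq.~\eqref{eq:E0} and $\sum_j\varepsilon_j\le1$, the walk from the root is at a leaf at time $k$ with probability
\[
\prod_{j=1}^kq_j\ge\Big(1-\frac k{\delta_1}\Big)\exp\Big(-\frac ka-1\Big)\ge\frac12\exp(-2)\ge\frac1{15}.
\]

\emph{The walk remains at the leaves.} From any height, the walk ascends with probability at most $1/\delta_1\le1/8$. Let $\pi_j$ be the stationary mass of height $j$. Reversibility gives $\pi_{j+1}q_{j+1}\le\pi_j/8$, so $\pi_{j+1}\le\pi_j/2$. The set $\mathcal L$ of leaves thus has $\pi(\mathcal L)\ge1/2$.

The matrix $\T$ is positive semi-definite and fixes the unit vector $\sqrt\pi$. Let $\mathbf g$ equal $\sqrt\pi$ on $\mathcal L$ and zero elsewhere. For every $t\ge0$,
\[
\sum_{v\in\mathcal L}\pi(v)\Pr\nolimits_v\{Y_t\in\mathcal L\}=\mathbf g^\top\T^t\mathbf g\ge\big(\mathbf g^\top\sqrt\pi\big)^2=\pi(\mathcal L)^2 .
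\]
By symmetry, $\Pr_v\{Y_t\in\mathcal L\}$ is the same for all leaves $v$, so it is at least $1/2$. Equation~\eqref{eq:walk} now gives
\[
(\T^l\one)(o)\ge\frac1{30}\sqrt{\frac{y_k}{2}}\qquad(l\ge k).
\]

\emph{The degree of the root.} We have $b^{1-\kappa}=(D-1)^{1-\kappa}E^\kappa\le a$, that is, $ab^\kappa\ge b$. Together with $\zeta_{j+1}=1+\kappa\zeta_j$, this gives $\bar y_{j+1}\le\min\{b,a\bar y_j^\kappa\}$. Consequently, if $y_j\ge t\,\bar y_j$ with $0<t\le1$, then $y_{j+1}\ge(\varepsilon_jt)^\kappa\,\bar y_{j+1}$. Starting from $y_1=\bar y_1$, we obtain
\[
y_k\ge\bar y_k\prod_{j=1}^{k-1}\varepsilon_j^{\kappa^{k-j}}\ge\bar y_k\,2^{-\sum_{i\ge1}i\kappa^i}=2^{-\tau(1+\tau)}\,\bar y_k.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lm:edge}}
\begin{proof}
Split the self-loop at $v$ equally among its $D$ hyperedges. For a function $g\ge0$ on vertices,
\[
(\mathbf Pg)(v)\le\sum_{e\ni v}\frac{1/D+f_e}{d_v}\max_{u\in e}g(u)=\sum_{e\ni v}a(v,e)^2\max_{u\in e}g(u).
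\]
Apply this to $u\mapsto g(u)/\sqrt{d_u}$ and multiply by $\sqrt{d_v}$. Since $a(v,e)\sqrt{d_v}=a(u,e)\sqrt{d_u}$ for $u,v\in e$, we get
\[
(\T g)(v)\le\sum_{e\ni v}a(v,e)\max_{u\in e}\,a(u,e)\,g(u).
\]
Taking $g=\A V$ gives $\T\A V\le\A\M V$. Taking $g=\one$ and using $a(u,e)\le1$ gives $\T\one\le\A\one$. Cauchy--Schwarz gives $\A\one\le\sqrt D\,\one$.

Finally, fix $u\in e$. Let $\mathbf a=(a(u,e'))_{e'\ni u}$, a unit vector in $\mathbb R^D$. Let $\mathbf p$ be the coordinate vector of $e$, and let $\mathbf q=\one/\sqrt D$. Then
\[
a(u,e)(\A\one)(u)=\sqrt D\,\langle\mathbf a,\mathbf p\rangle\langle\mathbf a,\mathbf q\rangle
\le\frac{\sqrt D}{4}\langle\mathbf a,\mathbf p+\mathbf q\rangle^2\le\frac{\sqrt D}{4}\|\mathbf p+\mathbf q\|_2^2=\lambda.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lm:geo}}
\begin{proof}
A hyperedge of size $n_j$ has flow $f_j=n_j^\tau$. Hence $d_0=1+Df_1$, $d_k=1+f_k$ and $q_0=Df_1(1-1/n_1)/d_0$. For $1\le j<k$ we have $d_j=1+f_j+(D-1)f_{j+1}$ and
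\[
p_j=\frac{1+f_j(1-1/n_j)+(D-1)f_{j+1}/n_{j+1}}{d_j},\qquad
q_j=\frac{(D-1)f_{j+1}(1-1/n_{j+1})}{d_j}.
\]
From any level $j\ge1$, the walk moves to level $j-1$ with probability $f_j/(n_jd_j)$. All these probabilities depend only on the level, so the level is a Markov chain.

Since $n_j=\lfloor F_j^{1/\tau}\rfloor\ge2$, we have $2^{-\tau}F_j\le f_j\le F_j$ and $f_j=F_j(1+O(\xi_j))$. Moreover $F_{j+1}=rF_j$, and each of $1/n_j$, $1/F_j$ and $\xi_{j+1}$ is $O(\xi_j)$. Substitution gives the estimates.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:w} and Corollary~\ref{co:w}}\label{pf:w}
\begin{proof}[Proof of Theorem~\ref{th:w}]
(i) If $\tau=0$, then $\Gamma_l=\sqrt{1+D}$, and the first claim of Lemma~\ref{lm:rec} suffices. Otherwise, combine it with the second claim, iterated from $\|\T^0\|_1=1$.

(ii) Suppose first that $\tau>0$ and $E\ge E_0$. We have $1+DE^\kappa\le3a$, $1+DE^\tau\le3b$ and $\zeta_k\le1+\tau$. So $\Gamma_k^2\le3^{1+\tau}\bar y_k$, and Lemma~\ref{lm:wtree} covers $k\le k_0$. Since $\kappa\zeta_k=\tau(1-\kappa^k)$,
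\[
a^{\zeta_{k_0}}\ge b\exp(-\kappa^{k_0}\tau\ln E)\ge b/3 .
\]
Thus $\Gamma_k^2\le3b\le9\bar y_{k_0}$ for every $k$, and the hypertree for $k_0$ covers all $k>k_0$.

If $\tau=0$ or $E<E_0$, then $\Gamma_k/\sqrt D$ is bounded in terms of $\sigma$. Take a star with $D$ hyperedges of size two and all weights equal to one. Each flow is $f=2^{1+\sigma}\ge1/2$. From the root, the walk moves to a leaf with probability $Df/(2+2Df)\ge1/4$. From a leaf, it stays with probability at least $1/2$. So it is at a leaf with probability at least $1/4$ at every time $l\ge1$, and
\[
(\T^l\one)(o)\ge\frac14\sqrt{\frac{1+Df}{1+f}}\ge\frac14\sqrt{\frac D3}.
\]

(iii) The upper bound follows from (i). Put $J=\max_{1\le k\le L}\Gamma_k\sum_{l=k}^L\alpha^l$. By (ii), $L\Rw(L)\ge c_\sigma J$. It remains to bound the sum of $t_l=\alpha^l\Gamma_l$ by a multiple of $J$.

Put $\Gamma_0=1$, $g_l=\ln(\Gamma_l/\Gamma_{l-1})\ge0$ and $h=\ln(1/\alpha)$. We claim that $g_{l+1}\le\kappa g_l$. This is clear if $g_{l+1}=0$. Otherwise $\Gamma_l$ is given by the second term of Eq.~\eqref{eq:Gamma}, so $g_l=\frac12\kappa^{l-1}\ln(1+DE^\kappa)$, while $g_{l+1}\le\frac12\kappa^l\ln(1+DE^\kappa)$.

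Let $k$ be the least $l\in\{1,\dots,L\}$ with $g_l<h+1$, or let $k=L$ if there is none. For $2\le l<k$ we have $t_l\ge2t_{l-1}$, so $\sum_{1\le l<k}t_l\le2J$. For $1\le j\le L-k$,
\[
\ln(\Gamma_{k+j}/\Gamma_k)\le(h+1)(\kappa+\dots+\kappa^j)\le h\kappa j+\tau .
\]
With $n=\lceil1+\tau\rceil$, this gives $t_{k+j}\le\exp(\tau)\,t_k\,\alpha^{j/(1+\tau)}\le\exp(\tau)\,t_k\,\alpha^{\lfloor j/n\rfloor}$. Therefore
\[
\sum_{l=k}^Lt_l\le n\exp(\tau)\,t_k\sum_{j=0}^{L-k}\alpha^j\le n\exp(\tau)\,J .
\]
Hence $\sum_{l=1}^Lt_l\le(2+n\exp(\tau))J$, and we decrease $c_\sigma$ by this factor.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:w}]
For fixed $D$ and $\sigma$, we have $\Gamma_l\asymp E^{\tau/2}\exp(-\frac12\kappa^l\tau\ln E)$ uniformly in $l$. For large $E$, $\kappa<\kappa^{k_0}\tau\ln E\le1$. Hence $k_0\asymp\ln\ln E$ and $\alpha^{k_0}\asymp(\ln E)^{-\nu}$.

For the lower bound, take $L=k_0$ in Theorem~\ref{th:w}(iii) and keep the last term. This gives $\Rw(k_0)\gtrsim E^{\tau/2}\alpha^{k_0}/k_0$. For the upper bound, write $l=k_0+i$ and note that $k_0\le l(1+|i|)$. For every $L$,
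\[
\Rw(L)\le\sum_{l\ge1}\frac{\alpha^l\Gamma_l}{l}\lesssim\frac{E^{\tau/2}\alpha^{k_0}}{k_0}\sum_{i\in\mathbb Z}(1+|i|)\,\alpha^i\exp\big(-\tfrac12\kappa^{i+1}\big).
\]
The last series converges and does not depend on $E$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:b}}\label{pf:b}
\begin{proof}
Lemma~\ref{lm:edge} gives $\T\one\le\A\one$ and $\T\A\one\le\lambda\A\one$. Hence $\T^l\one\le\lambda^{l-1}\A\one\le\sqrt D\,\lambda^{l-1}\one$.

For the converse, let $E\to\infty$ in Lemma~\ref{lm:geo} with $k=L+1$. Every $\xi_j$ tends to zero, so $q_0\to1$ and $p_j+q_j\to1$ for $1\le j\le L$. The level at time $l\le L$ therefore converges in law to $1+\mathrm{Bin}(l-1,(D-1)r/Z)$. Also $d_0/d_j\to D/(Zr^{j-1})$ for $1\le j\le L$. By Eq.~\eqref{eq:walk},
\[
(\T^l\one)(o)\to\sqrt{\frac DZ}\,\Big(\frac{1+(D-1)\sqrt r}{Z}\Big)^{l-1}.
\]
For $r=(1+\sqrt D)^{-2}$ we have $1+(D-1)\sqrt r=\sqrt D$ and $Z=\sqrt D/\lambda$, which gives the stated limit.
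\end{proof}

\subsection{Proof of Theorem~\ref{th:c}}\label{pf:c}
\begin{proof}
(i) By Theorem~\ref{th:b}, $\alpha^l\|\T^l\|_1\le\alpha\sqrt D\,(\alpha\lambda)^{l-1}\le\alpha\sqrt D<2$.

(ii) \emph{The exponent.} For $s\in[\frac12,1)$, the function $x\mapsto\alpha x^s-x$ on $[0,\infty)$ has the unique maximizer $(\alpha s)^{1/(1-s)}\in(0,1)$. Its maximum is
\[
H(s)=\frac{1-s}{s}(\alpha s)^{1/(1-s)}.
\]
The function $H$ is continuous. It is strictly decreasing, because the maximizer lies in $(0,1)$, where $x^s$ strictly decreases with $s$. Moreover $H(s)\to0$ as $s\to1$, and $(D-1)H(\frac12)=(D-1)\alpha^2/4$ exceeds $1-\alpha$ exactly when $\alpha>\alpha_c$. So Eq.~\eqref{eq:s} has exactly one solution $s\in(\frac12,1)$. Fix it, and put $\gamma=s-\frac12$ and $r=(\alpha s)^{1/(1-s)}$. Then
\begin{equation}\label{eq:balance}
(D-1)(\alpha r^s-r)=1-\alpha .
\end{equation}

\emph{Upper bound.} We construct $V\ge0$ with $\one+\alpha\M V\le V$. For $\mathbf t\in[0,\infty)^{D-1}$ and $p\in\{\frac12,s\}$, put
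\[
\phi_p(\mathbf t)=\frac{1+\sum_it_i^p}{1+\sum_it_i}.
\]
By Eq.~\eqref{eq:balance},
\[
1-\alpha\phi_s(\mathbf t)=\frac{1-\alpha-\sum_i(\alpha t_i^s-t_i)}{1+\sum_it_i}\ge0,
\]
with equality only at $\mathbf t^*=(r,\dots,r)$. Since $0<r<1$, we have $\alpha\phi_{1/2}(\mathbf t^*)>\alpha\phi_s(\mathbf t^*)=1$. Put $\varepsilon=\frac12(\alpha\phi_{1/2}(\mathbf t^*)-1)$ and
\[
\mathcal F=\{\mathbf t:\ \alpha\phi_{1/2}(\mathbf t)-1\le\varepsilon\}.
\]
This set is closed and excludes $\mathbf t^*$. The function $1-\alpha\phi_s$ is continuous, is positive on $\mathcal F$, and tends to $1$ at infinity. Hence it is at least some $\varepsilon'\in(0,1]$ on $\mathcal F$. Define
\[
K'=1/\varepsilon,\qquad K=(1+K')/\varepsilon',\qquad V(e)=Kx_e^\gamma-K'.
\]
The constants $K$ and $K'$ depend only on $D$ and $\alpha$, and $V\ge1$ because $x_e\ge1$.

Fix $u\in e$, and let $\mathbf t$ list the ratios $x_{e'}/x_e$ over the other $D-1$ hyperedges $e'$ at $u$. Since $a(u,e)a(u,e')=\sqrt{x_{e'}/x_e}\,/(1+\sum_it_i)$,
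\[
V(e)-\alpha\,a(u,e)(\A V)(u)=Kx_e^\gamma\big(1-\alpha\phi_s(\mathbf t)\big)+K'\big(\alpha\phi_{1/2}(\mathbf t)-1\big).
\]
If $\mathbf t\in\mathcal F$, the right side is at least $K\varepsilon'-K'=1$. Otherwise it is at least $K'\varepsilon=1$. This proves $\one+\alpha\M V\le V$.

Put $U=\alpha\A V\ge0$. By Lemma~\ref{lm:edge}, $\alpha\T(\one+U)\le\alpha\A(\one+\alpha\M V)\le U$. Induction on $L$, and then $x_e\le1+DE^\tau$, give
\[
\sum_{l=1}^L\alpha^l\T^l\one\le U\le\sqrt D\,K(1+DE^\tau)^\gamma\,\one .
\]
Let $L_0=\tau\gamma\ln E/(2\ln\lambda)$. For $L\ge L_0$, the last display gives $\Rb(L)\lesssim E^{\tau\gamma}/\ln E$. For $L<L_0$, Theorem~\ref{th:b} gives $\Rb(L)\le\sqrt D\,\lambda^{L_0}=\sqrt D\,E^{\tau\gamma/2}$, which is of smaller order.

\emph{Lower bound.} Use $\mathcal H(r,k)$, where $k$ is the largest index with $F_k\ge F_*$ and $F_*\ge2^\tau$ is a constant. The $\xi_j$ form a geometric sequence, so $\sum_{j\le k}\xi_j$ is as small as we wish once $F_*$ is large in terms of $D$, $\sigma$ and $\alpha$. Fix such an $F_*$. As $E\to\infty$,
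\[
k\asymp\ln E,\qquad r^k\asymp E^{-\tau},\qquad d_0/d_k\asymp E^\tau .
\]

Consider the level paths that move from level $0$ to level $1$, wait $t_j\ge0$ steps at each level $j=1,\dots,k-1$ before moving to the next, and stop on reaching level $k$. Give a path of length $l$ the weight $\alpha^l$ times its probability. The total weight is
\[
\Omega=\alpha q_0\prod_{j=1}^{k-1}\frac{\alpha q_j}{1-\alpha p_j}.
\]
Equation~\eqref{eq:balance} says that $Z-\alpha=\alpha(D-1)r^s$. So Lemma~\ref{lm:geo} gives
\[
\frac{\alpha q_j}{1-\alpha p_j}=\frac{\alpha(D-1)r}{Z-\alpha}\big(1+O(\xi_j)\big)=r^{1-s}\big(1+O(\xi_j)\big),
\]
and therefore $\Omega\asymp r^{(1-s)k}\asymp E^{-\tau(1-s)}$.

Normalize the weights to a probability distribution. Each $1+t_j$ is then geometric, with mean $1/(1-\alpha p_j)\le1/(1-\alpha)$. The mean length of a path is thus at most $k/(1-\alpha)$. By Markov's inequality, the paths of length at most $L=\lceil2k/(1-\alpha)\rceil$ have total weight at least $\Omega/2$. Equation~\eqref{eq:walk} yields
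\[
\frac1L\sum_{l=1}^L\alpha^l(\T^l\one)(o)\ge\frac{\Omega}{2L}\sqrt{\frac{d_0}{d_k}}\asymp\frac{E^{\tau(s-1/2)}}{\ln E}.
\]

(iii) Lemma~\ref{lm:rec} gives the upper bound. For the lower bound, use $\mathcal H(\frac12,k)$, again with $k$ the largest index such that $F_k\ge F_*$. Level $j+1$ has at least $n_k-1$ times as many vertices as level $j$. The ratio $d_{j+1}/d_j$ is bounded below by a positive constant independent of $F_*$. For a large enough constant $F_*$, the stationary mass therefore at least doubles from each level to the next, and level $k$ has mass at least $1/2$. The walk is irreducible and aperiodic, so
\[
\lim_{l\to\infty}(\T^l\one)(o)=\sqrt{d_0}\sum_v\pi(v)\,d_v^{-1/2}\ge\frac12\sqrt{d_0/d_k}\asymp E^{\tau/2}.
\]
The averages over $l\le L$ have the same limit.
\end{proof}

\subsection{Proof of Theorem~\ref{th:s}}\label{pf:s}
\begin{proof}
(i) Give the parameters $(\Th,\vec\omega)$ the Euclidean norm of their entries. The admissible set is convex. For $\|\mathbf z\|_2\le C_xC^*$, the logit $u=\vec\omega^\top\psi(\Th^\top\mathbf z)$ has
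\[
\nabla_{\vec\omega}u=\psi(\Th^\top\mathbf z),\qquad \nabla_{\Th}u=\mathbf z\,\big(\vec\omega\odot\psi'(\Th^\top\mathbf z)\big)^\top .
\]
On the admissible set, $\|\nabla u\|\le\sqrt2B$, and $\nabla u$ is Lipschitz with constant $2\|\mathbf z\|_2+\|\mathbf z\|_2^2\le3B^2$. As functions of $u$, both losses have first and second derivatives bounded by one in absolute value. The gradient of the loss at a vertex is therefore bounded by $\sqrt2B$ and is $5B^2$-Lipschitz.

Let $\Delta_t$ be the distance between the parameters of the two runs. Projection does not increase distances, so
\[
\Delta_{t+1}\le(1+5\eta B^2)\Delta_t+\frac{2\sqrt2\,\eta B}{m},\qquad\Delta_0=0 .
\]
A prediction changes by at most $\sqrt2B\Delta_T/4\le((1+5\eta B^2)^T-1)/m$, and also by at most one.

(ii) Here $B=C_xC^*C_\Theta$. Choose a hypergraph in the class with a vertex $o$ such that $(\mathbf G\one)(o)\ge C^*/2$, and put $z=C_xC^*/2$. Use scalar attributes and one hidden unit. A constant attribute in $[0,C_x]$ on a copy of this hypergraph gives $o$ any prescribed diffused attribute in $[0,z]$. The class is closed under disjoint unions. So we have as many vertices as we need with diffused attribute $0$, $z/2$ or $z$. We compare predictions at one with attribute $z$ that is in neither training set.

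For parameters $\theta,\omega>0$, put $u=z\theta\omega$. The three kinds of vertices have logits $0$, $u/2$ and $u$, and the first kind contributes no gradient. Define
\[
g(u)=\tfrac12\sg'(u/2)-\sg'(u)=\sg'(u)\big(\tfrac12\chi(u)^2-1\big),\qquad
\chi(u)=2\cosh(u/4)-\frac1{\cosh(u/4)}.
\]
We have $\chi(0)=1$, $\chi(3)>\sqrt2$, and $\chi'>0$ on $(0,\infty)$. So $g$ has a simple zero $u_0\in(0,3)$ and is positive on $(u_0,\infty)$. In particular, $g(u)\ge c_0(u-u_0)$ on $[u_0,5]$ for an absolute constant $c_0>0$.

Start both runs at $\theta_0=C_\Theta/2$ and $\omega_0=u_0/(z\theta_0)$. This point is admissible, since $z\theta_0=B/4\ge5$. For each loss we choose a training set $S$ for which it is stationary, and a set $S'$ obtained by one exchange. We write $-h(u)$ for the derivative in $u$ of the mean loss on $S'$.

\emph{Absolute loss.} Let $p=\lfloor m/2\rfloor\ge m/3$. The set $S$ has $p$ vertices with attribute $z/2$ and label $1$, and $p$ vertices with attribute $z$ and label $0$. If $m$ is odd, it also has one vertex with attribute $0$. Its mean loss has derivative $-(p/m)g(u)$, which vanishes at $u_0$. Form $S'$ by exchanging a vertex with attribute $z$ for one with attribute $0$. Then
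\[
h(u)=\frac pm\,g(u)+\frac1m\sg'(u)\ge c_1\Big(u-u_0+\frac1m\Big)\qquad(u_0\le u\le5),
\]
where $c_1=\min\{c_0/3,\sg'(5)\}$.

\emph{Cross-entropy.} The set $S$ has $m$ vertices with attribute $0$. Form $S'$ by exchanging one of them for a vertex with attribute $z$ and label $1$. Then $h(u)=\sg(-u)/m\ge\sg(-5)/m$ on $[u_0,5]$.

In both cases the run on $S$ never moves, and $h>0$ on $[u_0,\infty)$. The run on $S'$ is
\[
\theta_{t+1}=\min\{C_\Theta,\ \theta_t+\eta z\omega_th(u_t)\},\qquad
\omega_{t+1}=\min\{1,\ \omega_t+\eta z\theta_th(u_t)\},
\]
so $\theta_t$, $\omega_t$ and $u_t=z\theta_t\omega_t$ are nondecreasing. If $u_T\ge5$, then $u_T-u_0\ge2$. Otherwise $\omega_t<1$ for all $t\le T$, because $z\theta_t\ge5$. Hence, for $t<T$,
\[
u_{t+1}\ge z\theta_t\omega_{t+1}=u_t+\eta z^2\theta_t^2\,h(u_t)\ge u_t+\frac{\eta B^2}{16}\,h(u_t).
\]
Iterating this inequality gives
\[
u_T-u_0\ge\frac{(1+c_1\eta B^2/16)^T-1}{m}\qquad\text{and}\qquad u_T-u_0\ge\frac{\sg(-5)\,\eta TB^2}{16m}
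\]
for the absolute loss and the cross-entropy, respectively. Finally, the two predictions differ by
\[
\sg(u_T)-\sg(u_0)\ge\sg'(5)\min\{2,\ u_T-u_0\},
\]
which proves both lower bounds.
\end{proof}

\end{document}
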